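# Distributed Hamiltonian Deep Neural Networks Match Centralized Ones at Near-Optimal Depth on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract—** Hamiltonian Deep Neural Networks (H-DNNs) can be run and trained over a network of $M$ nodes when their weight matrices are sparse. We determine what this restriction costs. On every connected graph, distributed H-DNNs with at least eight features per node reproduce every centralized H-DNN with the same features. The depth grows by a factor that does not depend on the accuracy, and for ReLU networks with invertible weights the emulation is exact on compact sets. Our main result identifies the optimal factor for every graph, up to a power of $\log M$, as the value of a maximum-flow problem on the Cartesian square of the graph. We also prove that the factor is $O(M/k)$ on $k$-connected graphs and $\Omega(M^2/|E|)$ on graphs with $|E|$ links. This determines it up to constants for the usual topologies and identifies an order-optimal topology for every budget of links. The same bounds hold for the number of communication rounds needed to compute an arbitrary invertible linear map.

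**Index Terms—** Deep neural networks, Distributed learning, Hamiltonian systems, Network topology, Sparse matrix factorization

## I. Introduction

Discretized differential equations are a productive source of deep architectures [1], [2]. Galimberti, Furieri, Xu and Ferrari-Trecate [1] introduced H-DNNs and proved that their backward sensitivity matrices are symplectic, hence have norm at least one at any depth. They also gave sparsity conditions under which forward and backward propagation can be carried out by nodes that exchange data only with nearby nodes. Such architectures have since been used for distributed control [3].

The purpose of this construction is to make system-wide predictions with nodes of small memory and bandwidth. However, the sparsity conditions do not say whether the resulting networks can make such predictions. In the experiments of [1, Table II], distributed H-DNNs lag behind centralized ones when they are shallow and catch up as layers are added. The choice of a good topology is left open in [1, Sec. III-D]. The approximation theorems for Hamiltonian and symplectic networks in [4]–[6] use centralized layers and do not address these questions.

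More is known for linear maps. Costello and Egerstedt [7] compute every linear map of positive determinant by local interactions in continuous time, where rounds are not counted. Kar, Püschel and Moura [8] show that $M$ rounds suffice for almost every complex matrix when the graph has a Hamiltonian cycle, and extend finite-time computability to strongly connected digraphs. Sundaram and Hadjicostis [9] use observability to bound the time a node needs to collect all $M$ values, which it must then store. These results do not give the optimal number of rounds for a general graph with bounded memory at each node.

For quantum circuits compiled by swaps, Yuan and Zhang [10] show that the depth overhead is of the order of the routing number of the graph. Their layers contain at most $M/2$ interactions, whereas a dense neural layer couples all pairs of nodes. Bringing all pairs together by swaps can take order $M^{3/2}$ rounds, even on a tree [11]. Our construction needs $O(M)$ layers on every connected graph, because it transmits linear combinations of features.

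### A. Contributions

First, we prove that distribution loses no expressive power. A centralized H-DNN of depth $N$ is reproduced on any $k$-connected graph at depth $O(NM/k)$, and so is any multilayer perceptron with half as many features. For H-DNNs this order is optimal, for all $N$, whenever the average degree is $O(k)$.

Second, we determine the depth overhead of every connected graph up to logarithmic factors. The lower bound is a cut argument, and it also holds for non-Hamiltonian architectures. The upper bound shows that a system $Y\mapsto gYg'^\top$ with sparse updates can be made observable almost as fast as these cuts allow.

Finally, we use these results to answer the topology question of [1], with worst-case expressive power as the criterion.

Section II states the main results, and Section III reduces the upper bounds to an observability problem, which is solved in Section IV. Section V proves the lower bounds and Section VI compares topologies.

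### B. Notation

The graph $G=(V,E)$ is undirected and connected, with $M=|V|\ge2$ and vertex connectivity $k$ (equal to $M-1$ for the complete graph). The set $\mathcal N_i$ consists of node $i$ and its neighbors, and $\mathcal A=\{(i,j):j\in\mathcal N_i\}$ is the set of *adjacent pairs*.

A matrix indexed by $V\times\{1,\dots,a\}$ has $a$ *registers* per node. It is *local* if its block $(i,j)$ vanishes for $(i,j)\notin\mathcal A$. We write $\Gamma[R,S]$ for the submatrix with rows $R$ and columns $S$, and $\mathbb R^F$ for the space of vectors supported on $F$. The letters $c,C$ denote positive absolute constants, and $\ell=\lceil\log_2M\rceil$.

For square blocks, let
$$\mathsf U(A)=\begin{bmatrix}I&A\\0&I\end{bmatrix},\quad \mathsf L(A)=\begin{bmatrix}I&0\\A&I\end{bmatrix},\quad B^\sharp=\begin{bmatrix}B^{-\top}&0\\0&B\end{bmatrix}.$$
We use Whitehead's identities
$$\mathsf W(X):=\mathsf U(X)\mathsf L(-X^{-1})\mathsf U(X)=\begin{bmatrix}0&X\\-X^{-1}&0\end{bmatrix},\qquad \mathsf W(X)\mathsf W(-I)=\begin{bmatrix}X&0\\0&X^{-1}\end{bmatrix}.\tag{1}$$

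## II. Distributed Hamiltonian Deep Neural Networks

### A. Architecture

Node $i$ holds features $p^{[i]},q^{[i]}\in\mathbb R^d$. We assume $d\ge4$, which can be arranged by feature augmentation. A layer is the semi-implicit Euler layer of [1] with the canonical interconnection matrix:
$$p^+=p-hK_q^\top\sigma(K_qq+b_q),\qquad q^+=q+hK_p^\top\sigma(K_pp^++b_p).\tag{2}$$
The weights $K_p,K_q\in\mathbb R^{Md\times Md}$, the biases and the step size $h>0$ may change from layer to layer.

The network is *centralized* if the weights are unrestricted, and *distributed* if they are all local. The latter is the design tested in [1]. Each of its layers takes four exchanges along the links of $G$. It is an H-DNN, so the non-vanishing gradient guarantee [1, Thm. 3] applies to it.

We assume that $\sigma$ is Lipschitz, non-decreasing, not affine, and definable in the real field with exponentiation. This covers ReLU, leaky ReLU, $\tanh$, softplus and the logistic function. Definability is needed only for the lower bounds. We use the following consequences of o-minimality [12], [13].

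- **(O1)** A definable function of one variable is $C^1$ outside a finite set. In a definable family of continuous functions on an interval, the number of monotone pieces is uniformly bounded.
- **(O2)** The closure of the image of a definable map with $r$ real variables is a finite union of $C^1$ manifolds of dimension at most $r$.

Fix a point $b_0$ near which $\sigma$ is $C^1$ and $\sigma'(b_0)>0$.

### B. Depth overhead

**Definition 1.** A map of $\mathbb R^{2Md}$ is *$D$-realizable* if it is a limit, uniformly on compact sets, of distributed H-DNNs of depth $D$. It is *exactly* $D$-realizable if on each compact set it coincides with such a network. Let $D_G(N)$ be the least $D$ for which all centralized H-DNNs of depth $N$ are $D$-realizable. The *overhead* of $G$ is $\kappa(G)=D_G(1)$.

Depths add under composition, so $\kappa(G)=\sup_ND_G(N)/N$.

The Cartesian square $G\square G$ has vertex set $V^2$. Two pairs are joined if they agree in one coordinate and the other two coordinates form a link of $G$.

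**Definition 2.** For $Q\subseteq V^2$, let $S(Q)$ be the set of pairs from which every path in $G\square G$ to $\mathcal A$ meets $Q$, endpoints included. The *bottleneck ratio* of $G$ is
$$\rho(G)=\max_{Q\ne\emptyset}|S(Q)|/|Q|.$$

By the max-flow min-cut theorem, $\rho(G)$ is the least vertex capacity that lets all pairs simultaneously send one unit of flow to $\mathcal A$ through $G\square G$. In particular, it can be computed in polynomial time.

### C. Main results

**Theorem 1.** For every connected graph and every $N\ge1$,
$$\frac{NM^2}{10\,|E|}\le D_G(N)\le C\,\frac{NM}{k}.$$

**Theorem 2.** For every connected graph,
$$c\,\rho(G)\le\kappa(G)\le C\,\rho(G)\log_2^8M.$$

If $\sigma$ is ReLU and the centralized weight matrices are invertible, both upper bounds hold with exact realizability. In that case, positive homogeneity lets one absorb the step sizes into the weights, so all layers can use one prescribed $h$.

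## III. From Emulation to Observability

### A. Linear maps from Hamiltonian layers

Call a matrix *elementary* if it is invertible and diagonal, or if it equals $I+A$, where $A$ is local and $A=PA(I-P)$ for a diagonal $0/1$ matrix $P$. Inverses and transposes of elementary matrices are elementary.

The Hamiltonian behind (2) is convex, so a layer shears in one direction only. The next lemma, proved in Appendix A, removes this restriction.

**Lemma 1.** The map $\mathsf W(I)$, and the map $B^\sharp$ for every elementary $B\in\mathbb R^{Md\times Md}$, are $C$-realizable. For ReLU they are exactly $C$-realizable.

### B. A matrix-valued linear system

A *round* is a $2M\times2M$ matrix
$$\mathsf U(A_5)\mathsf L(A_4)\mathsf U(A_3)\mathsf L(A_2)\mathsf U(A_1)\Lambda,$$
where the $A_i\in\mathbb R^{M\times M}$ are local and $\Lambda$ is invertible and diagonal. Its entries are polynomials in free parameters. Hence finitely many rank conditions that can be met separately are met together by generic parameters.

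A *swap* is a permutation of $V$ that exchanges the endpoints of the links in a matching, possibly empty. The matrix $\Pi$ of a swap is local and equals its inverse. By (1), $\operatorname{diag}(\Pi,\Pi)$ is a round.

**Definition 3.** A *schedule* of length $\tau$ is a sequence $(g_t,g_t')_{t=0}^\tau$ with $g_0=g_0'=I$ such that $g_tg_{t-1}^{-1}$ and $g'_t(g'_{t-1})^{-1}$ are rounds. It defines the system
$$Y_t=g_tY_0g_t'^\top,\qquad Y_0\in\mathbb R^{2M\times2M},\tag{3}$$
whose output at time $t$ consists of the blocks of $Y_t$ at adjacent pairs. The schedule is *observable* if zero output at times $0,\dots,\tau$ implies $Y_0=0$. Let $\tau(G)$ be the least length of an observable schedule.

The following lemma is proved in Appendix B.

**Lemma 2.** Every invertible $Md\times Md$ matrix is a product of at most $C(\tau(G)+1)$ elementary matrices.

**Proposition 1.** We have $\kappa(G)\le C(\tau(G)+1)$. For ReLU layers with invertible weights, the realization is exact.

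*Proof.* Suppose that $K_q$ and $K_p$ are invertible. The first update in (2) equals $(K_q^\sharp)^{-1}\circ\Theta\circ K_q^\sharp$, where
$$\Theta(p,q)=(p-h\sigma(q+b_q),\,q)$$
is a distributed layer. Similarly, the second update is the conjugate of $(p,q)\mapsto(p,q+h\sigma(p+b_p))$ by $(K_p^{-\top})^\sharp$. Since $(BB')^\sharp=B^\sharp B'^\sharp$, Lemmas 1 and 2 give the claim. Layers with singular weights are limits of layers with invertible weights. ∎

The emulation extends to ordinary networks, by a rescaling similar to that of momentum residual networks [14].

**Corollary 1.** Consider a perceptron $q_{j+1}=\sigma(K_jq_j+b_j)$ of width $Md$ and depth $N$. On any compact set, it is approximated to any accuracy by the $q$-output of a distributed H-DNN of depth at most $CN\kappa(G)$.

*Proof.* By perturbation, assume that each $K_j$ is invertible. On the complete graph $\tau=0$, so $K_j^\sharp$ is a limit of centralized H-DNNs of depth $C$. It is therefore $C\kappa(G)$-realizable. With bias $b_j$ in $\Theta$,
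$$\big((I/h)^\sharp\circ\mathsf W(I)\circ\Theta\circ K_j^\sharp\big)(p,q)=\big(hK_jq,\ \sigma(K_jq+b_j)-K_j^{-\top}p/h\big).$$
Choose $h$ layer by layer. The incoming $p$ ranges over a bounded set fixed by the earlier choices, so each error can be made arbitrarily small. The perceptron layers are Lipschitz, and the claim follows. ∎

## IV. Observability Analysis

### A. Graphs of connectivity $k$

The first bound adapts the spanning-forest argument of [9]. We use the Győri–Lovász theorem [15]: given $k$ distinct roots in a $k$-connected graph and $k$ positive integers with sum $M$, there is a partition of $V$ into connected sets of these sizes, each containing its root.

**Proposition 2.** $\tau(G)\le2\lceil M/k\rceil$.

*Proof.* Consider a rooted tree with one token at each vertex. List the vertices as $v_0,\dots,v_{s-1}$ by non-decreasing depth, so that $v_a$ has depth $h_a\le a$. Move token $a$ one link toward the root at each of the times $2a-h_a+1,\dots,2a$.

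At time $t$ this token moves between depths $2a-t+1$ and $2a-t$, so simultaneous moves use disjoint links and form a swap. Another token $b$ passes through $v_a$ only if $b>a$, and it arrives at time $2b-h_a$, after token $a$ has left. Hence every token visits the root by time $2s$.

Fix a node $j$. Partition $V$ into $k$ connected sets of size at most $\lceil M/k\rceil$ with roots in $\mathcal N_j$, and run this procedure on their spanning trees in parallel. Taking $g'_t=I$, we obtain a schedule whose outputs determine the two columns of $Y_0$ that belong to $j$. This is a rank condition on the parameters of $(g_t)$. Generic parameters satisfy it for all $j$ together. ∎

Propositions 1 and 2 give the upper bound of Theorem 1.

### B. Arbitrary graphs

If each entry of $Y_t$ could be moved on its own, we could follow a flow in $G\square G$. In (3), however, all columns undergo the same operation, and so do all rows. We show that a generic operation nevertheless decreases a Lyapunov function as if each column were routed separately. Choosing successive phases to decrease a potential is an idea from the cut-matching game [16].

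Let $Z=(V\times\{1,2\})^2$ index the entries of $Y$. For a subspace $\mathcal Y\subseteq\mathbb R^Z$ and $\theta\in\mathbb R$, define
$$\varphi_{\mathcal Y}(\theta)=\max_{F\subseteq Z}\big[\dim(\mathcal Y\cap\mathbb R^F)-\theta|F|\big],\qquad \Psi(\mathcal Y)=\int_0^1\varphi_{\mathcal Y}(\theta)\,d\theta.\tag{4}$$
For $F\subseteq Z$ and $a,b\in\{1,2\}$, put $F^{ab}=\{(i,j):((i,a),(j,b))\in F\}$. For $S,S'\subseteq V^2$, put
$$\mu^1_T(S,S')=\sum_{j\in V}\max_\pi\big|\{i:(i,j)\in S,\ (\pi(i),j)\in S'\}\big|.$$
Here $\pi$ ranges over products of $T$ swaps and is chosen separately for each $j$. Define $\mu_T^2$ by exchanging the two coordinates.

**Lemma 3.** For each $\theta$, the maximum in (4) has a largest maximizer $F_\theta$, and $F_\theta$ shrinks as $\theta$ grows. For every $T\ge1$ and $\nu\in\{1,2\}$, there are products $g,g'$ of $T$ rounds such that $e=\varphi_{\mathcal Y}-\varphi_{g\mathcal Yg'^\top}$ is non-negative and
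$$\mu_T^\nu\big(F^{ab}_{s+\eta},\,V^2\setminus F^{ab}_{s-\eta}\big)\le2e(s)/\eta$$
for all $s\in\mathbb R$, $\eta>0$ and $a,b\in\{1,2\}$.

The next lemma says that some phase, acting on one coordinate only, always has enough to move.

**Lemma 4.** Let $x:V^2\to[0,1]$ vanish on $\mathcal A$, and let $\eta=1/(480\ell^2)$. There are $\nu\in\{1,2\}$ and $T\ge1$ such that
$$|\{x=1\}|\le\frac{C\rho(G)\ell^4}{T}\int_0^1\mu_T^\nu\big(\{x\ge s+\eta\},\{x<s-\eta\}\big)\,ds.$$

The proofs are in Appendices C and D.

**Proposition 3.** $\tau(G)\le C\rho(G)\ell^8$.

*Proof.* We build the schedule in phases. At the start of a phase, let $\mathcal Y$ be the space of current states $Y_t$ whose outputs have all been zero so far. Its elements vanish at adjacent pairs. Suppose that $\mathcal Y\ne\{0\}$.

The function $\varphi_{\mathcal Y}$ is piecewise linear with slope $-|F_\theta|$. It vanishes at $1$ and is at least $\max\{0,1-\theta|Z|\}$. Hence
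$$\frac1{2|Z|}\le\Psi(\mathcal Y)=\int_0^1\theta|F_\theta|\,d\theta\le\frac{|Z|}2.\tag{5}$$
The range $\theta\le1/(2|Z|)$ contributes at most $1/(8|Z|)\le\Psi(\mathcal Y)/4$. On the remaining range, $\int d\theta/\theta=\ln(8M^2)$. Therefore there are $\alpha\in(0,1]$ and $a,b$ with
$$\alpha^2|F_\alpha^{ab}|\ge c\,\Psi(\mathcal Y)/\ell.$$

Define $x(i,j)=\max\{s\in[0,1]:(i,j)\in F^{ab}_{\alpha s}\}$. The maximum exists because $F_0=Z$ and because a set that is a maximizer for a convergent sequence of thresholds is a maximizer at the limit. For $\theta>0$, the set $F_\theta$ contains no entry on which all of $\mathcal Y$ vanishes. Thus $x=0$ on $\mathcal A$.

Take $\nu,T,\eta$ from Lemma 4, and apply Lemma 3 with $(\alpha s,\alpha\eta)$ in place of $(s,\eta)$. This gives
$$\begin{aligned}
\Psi(\mathcal Y)-\Psi(g\mathcal Yg'^\top)&\ge\alpha\int_0^1e(\alpha s)\,ds\\
&\ge\frac{\alpha^2\eta}2\int_0^1\mu^\nu_T\big(\{x\ge s+\eta\},\{x<s-\eta\}\big)\,ds\ \ge\ \frac{T}{T_*}\Psi(\mathcal Y),
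\end{aligned}$$
where $T_*=C\rho(G)\ell^7$. In particular, $T\le T_*$.

Append these $T$ rounds to the schedule. The new space of unobserved states lies in $g\mathcal Yg'^\top$, and $\Psi$ is monotone under inclusion. So the phase multiplies $\Psi$ by at most $\exp(-T/T_*)$. By (5), the space is $\{0\}$ after at most $T_*(1+2\ln|Z|)$ rounds. ∎

Propositions 1 and 3 give the upper bound of Theorem 2.

## V. Lower Bounds

### A. Cuts of the Cartesian square

**Lemma 5.** Let $A_1,\dots,A_\tau$ range over local matrices with $a$ registers per node. Suppose that a fixed submatrix of $A_\tau\cdots A_1$, with $a'$ rows and $a'$ columns at every node, takes a dense set of values. Then $\tau\ge\frac12(a'/a)^2\rho(G)$.

*Proof.* A polynomial map with dense image has a surjective differential at generic points. Choose such a point with all $A_t$ invertible, and put $B_t=A_t\cdots A_1$ and $B_0=I$.

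Fix $Q\subseteq V^2$. Let $\mathcal F$ and $\mathcal Q$ be the spaces of block matrices supported on $V^2\setminus S(Q)$ and on $Q$, respectively, and let $b=\dim\mathcal Q=a^2|Q|$. An adjacent pair lies in $Q$ or outside $S(Q)$. The same is true of every neighbor of a pair outside $S(Q)$. Consequently, $\mathcal F+\mathcal Q$ contains all local matrices, as well as $A_t\mathcal F$ and $\mathcal FA_t$.

Variations of $A_t$ thus give variations of $B_\tau$ in
$$\mathcal D_t=B_\tau B_t^{-1}(\mathcal F+\mathcal Q)B_{t-1}.$$
Put $\mathcal F_t=B_\tau B_t^{-1}\mathcal FB_t$. Both $\mathcal F_{t-1}$ and $\mathcal F_t$ are subspaces of $\mathcal D_t$ of codimension $b$. By induction, $\mathcal F_0=B_\tau\mathcal F$ has codimension at most $\tau b$ in $\sum_t\mathcal D_t$. Moreover,
$$B_\tau\mathcal F\subseteq\mathcal F+\sum_{t=1}^\tau B_\tau B_t^{-1}\mathcal Q.$$
So all variations of $B_\tau$ lie in the sum of $\mathcal F$ and a space of dimension at most $2\tau b$.

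Project onto the entries of the submatrix that belong to pairs in $S(Q)$. This annihilates $\mathcal F$, so surjectivity gives $a'^2|S(Q)|\le2\tau a^2|Q|$. ∎

**Proposition 4.** $\kappa(G)\ge c\rho(G)$.

*Proof.* Let $D=\kappa(G)$. Each update in (2) is bi-Lipschitz, so the chain rule holds at almost every input. Introduce an auxiliary vector $z\in\mathbb R^{Md}$. The linearization of the first update consists of the steps
$$z\leftarrow K_qq,\qquad p\leftarrow p-hK_q^\top\Sigma z,$$
where $\Sigma$ is diagonal. The second update is similar. Hence, almost everywhere, the Jacobian of a distributed network of depth $D$ is a fixed submatrix of a product of $4D$ local matrices with $3d$ registers. Let $\mathcal J$ be the closure of the set of these submatrices.

Let distributed networks $\Phi_n$ of depth $D$ converge to a centralized layer $\Phi$. Fix a cube. By (O1), on segments parallel to an axis, each component of $\Phi_n-\Phi$ has a number of monotone pieces bounded independently of $n$ and of the segment. Its total variation is therefore at most a constant times its supremum norm. By Fubini's theorem the Jacobians converge in $L^1$, and a subsequence converges almost everywhere. Thus the Jacobian of $\Phi$ lies in $\mathcal J$ almost everywhere, and hence at every point near which $\Phi$ is $C^1$.

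Take $K_p=0$, all biases equal to $b_0$, and $h=1/\sigma'(b_0)$. At the origin, $\partial p^+/\partial q=-K_q^\top K_q$. Choose two disjoint groups of $\lfloor d/2\rfloor$ registers, and let $K_q$ act as $\mathsf U(X)$ on them and as the identity elsewhere. The corresponding off-diagonal block of $K_q^\top K_q$ is the arbitrary matrix $X$. Lemma 5 now applies with $a=3d$, $a'=\lfloor d/2\rfloor$ and $\tau=4D$. ∎

This completes the proof of Theorem 2. The argument does not use the Hamiltonian form of the emulating network. It applies, for instance, to $\tanh$ perceptrons and residual networks with local weights and $O(d)$ features per node. Giving up the Hamiltonian structure in this way saves at most a factor $C\ell^8$.

For the linear problem studied in [7], [8], Lemmas 2 and 5 and Propositions 2 and 3 give the following.

**Corollary 2.** Let $f(G)$ be the least number such that every invertible $Md\times Md$ matrix is a product of $f(G)$ local matrices. Then
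$$\rho(G)/2\le f(G)\le C\min\{M/k,\ \rho(G)\ell^8\}.$$

### B. Networks with many layers

**Proposition 5.** $D_G(N)\ge NM^2/(10|E|)$.

*Proof.* With $K_p=0$, zero biases and $h=1$, a centralized network of depth $N$ subtracts from $p$ the vector
$$u_w(q)=\sum_{a=1}^{NMd}w_a\,\sigma(w_a^\top q),$$
where the $w_a\in\mathbb R^{Md}$ are arbitrary. Choose them non-zero and pairwise non-parallel. Outside finitely many hyperplanes, the derivative of $u_w(q)$ with respect to $w$ in the direction $(\xi_a)$ is the gradient in $q$ of
$$\sum_a(\xi_a^\top q)\,\sigma(w_a^\top q).$$

Suppose that this derivative vanishes at all such $q$. Then the sum is constant. The distributional Fourier transform of its $a$-th term is supported on the line $\mathbb Rw_a$. These lines meet only at the origin, so each transform is supported at the origin and each term is a polynomial. As $\sigma$ is not a polynomial, all $\xi_a$ vanish.

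Hence evaluating $u_w$ at a suitable finite set of points is a $C^1$ immersion near $w$. Its image contains a manifold of dimension $NM^2d^2$. These evaluations lie in the closure of those of distributed networks of depth $D_G(N)$. A distributed layer has at most
$$2d^2(M+2|E|)+2Md+1\le10d^2|E|$$
parameters, and (O2) gives the claim. ∎

This completes the proof of Theorem 1.

## VI. Choice of the Communication Topology

If $|E|=O(kM)$, Theorem 1 gives $D_G(N)=\Theta(NM/k)$. The table lists some cases. Its third row uses the bound $k\ge2(\Delta+1)/3$ for connected vertex-transitive graphs [17, Sec. 3.4].

| Topology | $D_G(N)/N$ |
|---|---|
| Trees, rings, planar graphs, bounded-degree expanders | $\Theta(M)$ |
| Hypercube | $\Theta(M/\log M)$ |
| Vertex-transitive graph of degree $\Delta$ | $\Theta(M/\Delta)$ |
| $s\le M/2$ servers, each linked to all $M-s$ clients | $\Theta(M/s)$ |

Thus a small diameter or a large spectral gap does not by itself lower the overhead. A bounded-degree expander improves on a path by at most a constant factor.

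**Corollary 3.** Let $M-1\le e\le M(M-1)/2$. The least overhead among connected graphs with at most $e$ links is $\Theta(M^2/e)$. This order is attained by every such graph of connectivity $\Omega(e/M)$.

*Proof.* Apply Theorem 1. A graph of connectivity $\lfloor2e/M\rfloor$ within the budget exists: take a tree if this number is $1$, and a Harary graph [18] otherwise. ∎

**Example 1.** The placement of the links matters. Arrange $r\ge4$ cliques of size $s$ in a ring, and join consecutive cliques by $b$ disjoint links, where $1\le b\le s$. The graph is $b$-connected.

A set $B$ of at most $2b$ nodes splits the other nodes into sets $V_1,V_2$ of size at least $M/5$ with no link between them. The cut $Q=(B\times V_2)\cup(V_1\times B)$ satisfies $S(Q)\supseteq V_1\times V_2$, so $\rho\ge cM/b$. Hence $\kappa$ and $\rho$ are both $\Theta(M/b)$, whatever the size of the cliques. A Harary graph with the same number of links achieves $\Theta(M/s)$.

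Now attach a leaf to every node. Then $k=1$, and Theorem 1 only places $\kappa$ between $cM/s$ and $CM$. The same separator still gives $\rho\ge cM/b$. Sending each pair first to its pair of attachment nodes shows that $\rho$ grows by at most a factor of four. By Theorem 2, the overhead remains $M/b$ up to logarithmic factors.

## VII. Conclusion

On a connected graph, distributing an H-DNN costs depth but no expressive power. The worst-case cost is the bottleneck ratio of the Cartesian square, up to a factor $C\log^8M$. It is $\Theta(M/k)$ when the connectivity is comparable to the average degree.

We do not know whether the logarithmic factor can be removed, or whether the upper bounds hold for $d<4$ without augmentation. The results concern representation. They do not bound the weights or the intermediate sensitivity matrices from above, and they do not show that gradient descent finds the emulating weights.

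## Appendix: Proofs

### A. Proof of Lemma 1

Let $K$ be local. Take two layers with $K_p=0$, $K_q=\pm\varepsilon K$, all biases $b_0$, and $h=1/(2\varepsilon^2\sigma'(b_0))$. Together they subtract from $p$ the vector
$$K^\top\,\frac{\sigma(b_0+\varepsilon Kq)-\sigma(b_0-\varepsilon Kq)}{2\varepsilon\sigma'(b_0)}.$$
It tends to $K^\top Kq$ uniformly on compact sets as $\varepsilon\to0$. For ReLU it equals $K^\top Kq$ on a given compact set once $\varepsilon$ is small. So $\mathsf U(-K^\top K)$ is $2$-realizable, and likewise $\mathsf L(K^\top K)$. It suffices to write the required maps as products of boundedly many of these generators.

Let $P$ be a diagonal $0/1$ matrix. The product $R_P=\mathsf U(-P)\mathsf L(P)\mathsf U(-P)$ acts as $(p,q)\mapsto(-q,p)$ on the coordinates selected by $P$ and fixes the others. Thus
$$R_P^{-1}=R_P^3,\qquad R_P^2=(I-2P)^\sharp,\qquad R_I^3=\mathsf W(I).$$
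For positive diagonal $\Lambda$, the matrix $\mathsf W(-\Lambda^{-1})$ is a product of three generators, and $\Lambda^\sharp=\mathsf W(-\Lambda^{-1})\mathsf W(I)$. This covers all diagonal $B$.

Now let $A=PA(I-P)$ be local, and put $K_\pm=P\pm A/2$. A $2\times2$ computation gives $(\mathsf L(P)\mathsf U(-P))^6=I$, that is,
$$\mathsf U(P)=\big(\mathsf L(P)\mathsf U(-P)\big)^5\mathsf L(P).$$
Put $B_-=I-A/2$ and apply $X\mapsto(B_-^\sharp)^{-1}XB_-^\sharp$ to this identity. The factor $\mathsf U(\pm P)$ becomes $\mathsf U(\pm K_-^\top K_-)$, because $PB_-=K_-$. The factor $\mathsf L(P)$ is unchanged, because $B_-^{-1}P=P$. Hence $\mathsf U(K_-^\top K_-)$ is a product of eleven generators. Finally, direct multiplication gives
$$\mathsf U(-A-A^\top)=\mathsf U(-K_+^\top K_+)\,\mathsf U(K_-^\top K_-),\qquad (I+A)^\sharp=R_P^{-1}\,\mathsf U(-A-A^\top)\,R_P.$$
∎

### B. Proof of Lemma 2

Take an observable schedule of length $\tau=\tau(G)$. For the Frobenius inner product, $\langle A,g_tYg_t'^\top\rangle=\langle g_t^\top Ag'_t,Y\rangle$. Observability therefore means that every $2M\times2M$ matrix equals $\sum_{t=0}^\tau g_t^\top A_tg_t'$ for some local $A_t$.

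Suppose first that $d=4m$. Put $\hat g_t=I_m\otimes g_t$ and $\hat g_t'=I_m\otimes g'_t$. Working block by block, we can write every $X\in\mathbb R^{2Mm\times2Mm}$ as $\sum_t\hat g_t^\top A_t\hat g'_t$ with local $A_t$. With $\Delta_t=\operatorname{diag}(\hat g_t^{-\top},\hat g_t')$, we obtain
$$\mathsf U(X)=\big(\Delta_\tau^{-1}\mathsf U(A_\tau)\Delta_\tau\big)\cdots\big(\Delta_0^{-1}\mathsf U(A_0)\Delta_0\big).$$
Each $\mathsf U(A_t)$ is elementary, $\Delta_0=I$, and each $\Delta_t\Delta_{t-1}^{-1}$ is a product of twelve elementary matrices. So $\mathsf U(X)$ needs at most $25(\tau+1)$ factors. By transposition, so does $\mathsf L(X)$.

It remains to use block elimination, as in [19]. The first block column of an invertible matrix has full rank, so left multiplication by some $\mathsf U(X)$ makes its upper-left block invertible. Two more unitriangular factors make the matrix block diagonal, and (1) reduces it to $\operatorname{diag}(B,I)$.

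Every real matrix of determinant one is a commutator of invertible real matrices [20]. Thus $B=\Lambda XYX^{-1}Y^{-1}$ with $\Lambda$ diagonal, and
$$\operatorname{diag}(B,I)=\operatorname{diag}(\Lambda,I)\operatorname{diag}(X,X^{-1})\operatorname{diag}(Y,Y^{-1})\operatorname{diag}\big((YX)^{-1},YX\big).$$
Applying (1) to the last three factors proves the lemma for $d=4m$.

For general $d\ge4$, put $m=\lfloor d/4\rfloor$ and split the registers into at most seven groups of size at most $m$. Block QR factorization writes an invertible matrix as a product of boundedly many invertible matrices, each acting on two groups. Each of these acts within a set of $4m$ registers, where the previous case applies. ∎

### C. Proof of Lemma 3

We use the largest maximizer of a supermodular function, as in the theory of principal partitions [21] and of Harder–Narasimhan filtrations.

For a subspace $\mathcal U\subseteq\mathbb R^Z$, let
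$$\psi(\mathcal U)=\min_{\Lambda,\Lambda'}\dim(\Lambda\mathcal Y\Lambda'\cap\mathcal U),$$
where $\Lambda,\Lambda'$ range over invertible diagonal matrices. The minimum is attained generically. Evaluating at a pair that is generic for four subspaces at once gives
$$\psi(\mathcal U)+\psi(\mathcal U')\le\psi(\mathcal U\cap\mathcal U')+\psi(\mathcal U+\mathcal U').\tag{6}$$
Hence the maximizers of $\psi-\theta\dim$ over all subspaces are closed under sums, and there is a largest one.

By uniqueness, it is invariant under all maps $Y\mapsto\Lambda Y\Lambda'$. The linear span of these maps contains the coordinate projections, so it is a coordinate subspace $\mathbb R^{F_\theta}$. Since $\psi(\mathbb R^F)=\dim(\mathcal Y\cap\mathbb R^F)$, the set $F_\theta$ is the largest maximizer in (4), and
$$\psi(\mathcal U)-\theta\dim\mathcal U\le\varphi_{\mathcal Y}(\theta)\quad\text{for every subspace }\mathcal U.\tag{7}$$

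Fix $s$ and $\eta>0$. Put $\mathcal F_\pm=\mathbb R^{F_{s\pm\eta}}$ and
$$r_-=\dim(\mathcal U+\mathcal F_-)-\dim\mathcal F_-,\qquad r_+=\dim\mathcal F_+-\dim(\mathcal U\cap\mathcal F_+).$$
Maximality gives
$$\psi(\mathcal U+\mathcal F_-)-\psi(\mathcal F_-)\le(s-\eta)r_-,\qquad \psi(\mathcal U\cap\mathcal F_+)-\psi(\mathcal F_+)\le-(s+\eta)r_+.$$
Insert these into (6), and apply (7) at level $s$ to $\mathcal U\cap\mathcal F_-$ and to $\mathcal U+\mathcal F_+$, respectively. We get
$$\psi(\mathcal U)-s\dim\mathcal U\le\varphi_{\mathcal Y}(s)-\eta\max\{r_-,r_+\}.\tag{8}$$
Taking $\mathcal U=\mathbb R^{F_s}$ shows that the sets $F_\theta$ are nested.

By transposition it suffices to treat $\nu=1$. Let $g_*$ be a generic product of $T$ rounds, so that every submatrix of $g_*$ and of $g_*^{-1}$ has the largest rank possible among such products. Let $\Gamma$ be the operator $Y\mapsto g_*Y$ on $\mathbb R^Z$. It acts on each column separately. Hence the rank of a submatrix of $\Gamma^{\pm1}$ is a sum of ranks of submatrices of $g_*^{\pm1}$, one for each column.

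Choose $\Lambda,\Lambda'$ generic for all the subspaces $\Gamma^{-1}\mathbb R^F$, and put $g=g_*\Lambda$ and $g'=\Lambda'$. Both are products of $T$ rounds, and
$$\varphi_{g\mathcal Yg'^\top}(s)=\max_F\big[\psi(\Gamma^{-1}\mathbb R^F)-s|F|\big].$$
By (7), $e\ge0$. Let $F'$ attain this maximum. For $\mathcal U=\Gamma^{-1}\mathbb R^{F'}$, inequality (8) reads
$$\operatorname{rank}\Gamma^{-1}[Z\setminus F_{s-\eta},F']\le e(s)/\eta,\qquad \operatorname{rank}\Gamma[Z\setminus F',F_{s+\eta}]\le e(s)/\eta.$$
The identity is a product of $T$ rounds, so the first rank is at least $|F'\setminus F_{s-\eta}|$. Adding these rows to the second submatrix gives
$$\operatorname{rank}\Gamma[Z\setminus F_{s-\eta},F_{s+\eta}]\le2e(s)/\eta.$$

The contribution of column $(j,b)$ to this rank is at least what it would be if $g_*$ were replaced by $\operatorname{diag}(\Pi,\Pi)$, for any product $\Pi$ of $T$ swaps. We may make this comparison with a different $\Pi$ for each $j$. Summing over $j$ proves the lemma. ∎

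### D. Proof of Lemma 4

Let $\gamma$ be the maximum of
$$\frac1T\int_0^1\mu^\nu_T\big(\{x\ge s+\eta\},\{x<s-\eta\}\big)\,ds$$
over $\nu\in\{1,2\}$ and $T\in\{2,4,\dots,2^\ell\}$. We construct a set $Q$ with $|Q|\le C\ell^4\gamma$ and $\{x=1\}\subseteq S(Q)$. Put $\delta=1/(80\ell)$, so that $\eta=\delta/(6\ell)$, and put $\beta=24\ell^2\gamma$.

For $w\in\mathbb R^V$, define
$$\operatorname{var}(w)=\sum_i\Big(\max_{i'\in\mathcal N_i}w(i')-w(i)\Big).$$
This functional is non-negative, sublinear and unchanged by adding constants. With $\vee$ and $\wedge$ denoting pointwise maximum and minimum, it satisfies
$$\operatorname{var}(w\vee w')+\operatorname{var}(w\wedge w')\le\operatorname{var}(w)+\operatorname{var}(w').\tag{9}$$
For $w$ on $V^2$, let $\operatorname{var}_1(w)=\sum_j\operatorname{var}(w(\cdot,j))$ and $\operatorname{var}_2(w)=\sum_i\operatorname{var}(w(i,\cdot))$.

We measure errors by $\operatorname{exc}_a(w)=\sum_z(|w(z)|-a)_+$. It satisfies $\operatorname{exc}_{a+a'}(w+w')\le\operatorname{exc}_a(w)+\operatorname{exc}_{a'}(w')$.

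**Step 1: smoothing in each coordinate separately.** We find $w_1,w_2:V^2\to[0,1]$ with
$$\operatorname{var}_\nu(w_\nu)\le\beta,\qquad\operatorname{exc}_\delta(w_\nu-x)\le\beta.\tag{10}$$
By symmetry, take $\nu=1$. For $j\in V$ and $a=1,\dots,1/\delta$, choose a largest family of vertex-disjoint paths in $G$ from $\{i:x(i,j)\ge a\delta\}$ to $\{i:x(i,j)\le(a-1)\delta\}$. Let $\lambda$ be the total number of paths in all these families.

On one such path, clip the values of $x(\cdot,j)$ to $[(a-1)\delta,a\delta]$. List the proper initial segments with $1,2,4,\dots$ vertices, then the whole path, then the proper final segments with $\dots,4,2,1$ vertices. Choose a median of the clipped values on each. These medians go from $a\delta$ to $(a-1)\delta$ in at most $2\ell$ steps. So two consecutive ones, say $m_-<m_+$, differ by at least $3\eta$.

For some $T\in\{2,4,\dots,2^\ell\}$, the smaller of these two nested segments has $T/2$ vertices and the larger has at most $T$. The larger one thus contains at least $T/4$ vertices with $x\ge m_+$ and at least $T/4$ with $x\le m_-$. Every permutation of a path with at most $T$ vertices is a product of $T$ swaps, by odd-even transposition sorting [22].

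The path therefore contributes at least $T/4$ to $\mu_T^1$ for all $s\in(m_-+\eta,m_+-\eta)$. This interval has length at least $\eta$ and lies in $((a-1)\delta,a\delta)$. For fixed $j$ and $s$, the contributing paths belong to one family. They are disjoint, so their contributions add. Dividing by $T$, integrating in $s$ and summing over $T$ gives $\lambda\eta/4\le\ell\gamma$. Hence $\delta\lambda\le\beta$.

By Menger's theorem, each of these pairs of sets has a separator $Q_{aj}$ whose size is the number of paths. Let $X_{aj}$ be the set of vertices reachable in $G-Q_{aj}$ from $\{i:x(i,j)\ge a\delta\}\setminus Q_{aj}$. It contains that set, avoids $\{i:x(i,j)\le(a-1)\delta\}$, and satisfies $\operatorname{var}(1_{X_{aj}})\le|Q_{aj}|$.

Put $w_1(\cdot,j)=\delta\sum_a1_{X_{aj}}$. Then $\operatorname{var}_1(w_1)\le\delta\lambda$ and
$$-\delta-\delta\,|\{a:i\in Q_{aj}\}|\le w_1(i,j)-x(i,j)\le\delta.$$
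This proves (10).

**Step 2: an operator that does not increase variation in the other coordinate.** For $r>0$ and $w\in\mathbb R^V$, consider the total variation denoiser [23]
$$J_rw=\arg\min_v\ \tfrac12\|v-w\|_2^2+r\operatorname{var}(v).$$
On functions of $V^2$, apply $J_r$ to each row $w(i,\cdot)$. It has the following properties.

(a) *It commutes with adding constants, preserves sums, and preserves order.* The first two hold because $\operatorname{var}$ ignores constants. For the third, let $w\le w'$, $v=J_rw$ and $v'=J_rw'$. Replacing $(v,v')$ by $(v\wedge v',v\vee v')$ does not increase the sum of the quadratic terms. By (9), it does not increase the sum of the variations. Uniqueness gives $v\le v'$. In particular, $J_r$ preserves $[0,1]^V$.

(b) *We have $\operatorname{exc}_a(J_rw-J_rw')\le\operatorname{exc}_a(w-w')$.* As in [24], (a) gives
$$\sum(J_rw-J_rw'-a)_+\le\sum\big[J_r(w\vee(w'+a))-J_r(w'+a)\big]=\sum(w-w'-a)_+.$$
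Add the same inequality with $w$ and $w'$ exchanged.

(c) *We have $\operatorname{var}_1(J_rw)\le\operatorname{var}_1(w)$.* Indeed, (a) gives
$$\max_{i'\in\mathcal N_i}J_rw(i',\cdot)\le J_r\Big(\max_{i'\in\mathcal N_i}w(i',\cdot)\Big).$$
Sum over both coordinates and use preservation of sums.

(d) *We have $\operatorname{exc}_\delta(J_rw-w)\le r\operatorname{var}_2(w)/(2\delta)$.* Comparison with $v=w$ gives $\|J_rw-w\|_2^2\le2r\operatorname{var}_2(w)$, and $(|t|-\delta)_+\le t^2/(4\delta)$.

(e) *For $w\in[0,1]^V$, every $v$, and every $u$ that differs from $J_rw$ by a constant,*
$$\operatorname{var}(v\vee u)\le\operatorname{var}(v)+\frac{\|(u-v)_+\|_1}r,\qquad\operatorname{var}(v\wedge u)\le\operatorname{var}(v)+\frac{\|(v-u)_+\|_1}r.$$
The vector $(w-J_rw)/r$ is a subgradient of $\operatorname{var}$ at $u$, and its entries are bounded by $1/r$. Hence
$$\operatorname{var}(u)\le\operatorname{var}(v')+\|u-v'\|_1/r\quad\text{for all }v'.\tag{11}$$
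Take $v'=v\wedge u$ or $v'=v\vee u$, and use (9).

(f) *If $r>M$ and $w\in[0,1]^V$, then $u=J_rw$ is constant.* Connectivity and (11) with $v'=\min u$ give
$$\max u-\min u\le\operatorname{var}(u)\le(M/r)(\max u-\min u).$$

**Step 3: smoothing in both coordinates.** Put $u_l=J_{2^l}w_1$ for $l=0,\dots,\ell+1$. By (c), $\operatorname{var}_1(u_l)\le\beta$. By (f), $\operatorname{var}_2(u_{\ell+1})=0$. Compare $u_l$ successively with $J_{2^l}w_2$, $w_2$ and $x$. By (10), (b) and (d),
$$\operatorname{exc}_{4\delta}(u_l-x)\le2\beta+\frac{2^l\beta}{2\delta}+\beta\le\frac{2^l\beta}\delta.\tag{12}$$

Let $a_l=8\delta(\ell+1-l)$. Starting from $v_{\ell+1}=u_{\ell+1}$, define
$$v_l=\big(v_{l+1}\vee(u_l-a_l)\big)\wedge(u_l+a_l),\qquad l=\ell,\dots,0.$$
Then $|v_l-u_l|\le a_l$. By (9), $\operatorname{var}_1(v_l)\le\operatorname{var}_1(v_{l+1})+2\beta$. By (e) and (12),
$$\begin{aligned}
\operatorname{var}_2(v_l)-\operatorname{var}_2(v_{l+1})&\le2^{-l}\operatorname{exc}_{a_l}(v_{l+1}-u_l)\\
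&\le2^{-l}\operatorname{exc}_{8\delta}(u_{l+1}-u_l)\le3\beta/\delta.
\end{aligned}$$
Also, $a_0+4\delta\le20\ell\delta=1/4$. Summing over $l$, and using (12) for $l=0$, we find that $v=v_0$ satisfies
$$\operatorname{var}_1(v)+\operatorname{var}_2(v)+\operatorname{exc}_{1/4}(v-x)\le C\ell\beta/\delta\le C\ell^4\gamma.\tag{13}$$

**Step 4: the cut.** Let $\partial_\theta$ be the set of pairs outside $\{v>\theta\}$ that have a neighbor in it, in the graph $G\square G$. Then
$$\int|\partial_\theta|\,d\theta\le\operatorname{var}_1(v)+\operatorname{var}_2(v).$$
Choose $\theta\in(3/8,5/8)$ with $|\partial_\theta|\le4(\operatorname{var}_1(v)+\operatorname{var}_2(v))$, and let
$$Q=\partial_\theta\cup\{|v-x|\ge3/8\}.$$
By (13), $|Q|\le C\ell^4\gamma$.

Consider a path from a pair with $x=1$ to a pair in $\mathcal A$. If neither endpoint lies in $Q$, then $v>5/8$ at its start and $v<3/8$ at its end, so it meets $\partial_\theta$. Thus $\{x=1\}\subseteq S(Q)$, and
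$$|\{x=1\}|\le\rho(G)\,|Q|\le C\rho(G)\ell^4\gamma.$$
∎
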